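# Dimension, Relative Frequencies, and the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lutz proved that finite-state gamblers attain the Hausdorff dimension of every saturated set, that is, every set of sequences defined by the asymptotic behavior of digit frequencies. We ask how many states a gambler needs in order to come within $\epsilon$ of that dimension.

Over two letters, for each dimension $\eta\in(0,1)$, the worst case is $\Theta(\log(1/\epsilon))$ states. Our main theorem says that over three letters, for every $\eta<1$ sufficiently close to 1, it is $\epsilon^{-23/18}$ up to logarithmic factors. The lower bound holds for every $\eta\in(0,1)$. Over $m\ge3$ letters we show that the exponent lies between $m-2$ and $m$. The same results hold for packing dimension.

The exponent $23/18$ is arithmetic in origin. Our gambler replaces the level curve of the entropy by a slightly corrugated curve, made of arcs centered at rational points. The lower bound shows that no other use of memory improves the exponent.

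## 1 Introduction

Borel [4] showed in 1909 that almost every real number uses its digits with equal limiting frequencies. Every other prescription of frequencies therefore defines a null set, and Hausdorff dimension is the usual means of comparing such sets. Besicovitch [3] and Eggleston [11] found that the $m$-ary sequences with limiting frequency vector $x$ form a set of dimension $H(x)/\log m$, where $H$ is Shannon entropy.

Volkmann [21] and Cajar [6] extended this formula to *saturated* sets, and Barreira, Saussol, and Schmeling [2] and Olsen [19] returned to these sets with multifractal methods. Throughout this work, dimension is stable under certain uncountable unions. The basic example is

$$E_\eta=\{S \mid \text{the digit frequencies of } S \text{ converge to some } x \text{ with } H(x)=\eta\log m\}.$$

For $m\ge3$ and $0<\eta<1$, this is an uncountable union of Eggleston sets of dimension $\eta$, and its dimension is still $\eta$.

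Lutz [16] characterized Hausdorff dimension by betting strategies. Restricting the strategies to finite automata gives finite-state dimension [9] and finite-state strong dimension [1]. Gu and Lutz [12] proved that, on saturated sets, these equal the Hausdorff and packing dimensions. Their proof covers a level set of the entropy by finitely many pieces, each handled by a gambler with one state. It does not estimate the size of the gambler that handles the union.

We measure that size. Let $\mathrm{St}(X,\epsilon)$ be the least number of states of a gambler whose $(\dim_{\mathrm H}(X)+\epsilon)$-gale succeeds on $X$.

**Main Theorem.** *Let $m=3$. There are constants $\eta_0<1$ and $C$ such that the following hold for each fixed $\eta$ and all sufficiently small $\epsilon$.*

1. *If $0<\eta<1$, then $\mathrm{St}(E_\eta,\epsilon)\ge\epsilon^{-23/18}(\log\frac1\epsilon)^{-C}$.*
2. *If $\eta_0<\eta<1$, then $\mathrm{St}(X,\epsilon)\le\epsilon^{-23/18}(\log\frac1\epsilon)^{C}$ for every saturated set $X$ of Hausdorff dimension $\eta$.*

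The closest earlier work concerns universal prediction with finite memory, studied by Rajwan and Feder [20] and Meron and Feder [18]; see also Dar and Feder [10]. There, one machine competes with *all* constant bets. For binary sequences, Meron and Feder placed the best regret of a deterministic $K$-state machine between the orders $K^{-4/5}$ and $K^{-2/3}$. We use three ideas from that work:

- the reduction to simple cycles;
- an adversary who plays against a fixed bet;
- the observation that short cycles have frequencies with small denominators.

Our problem differs in two ways. The competing bets lie on a curved hypersurface, and the gambler may move this hypersurface by about $\sqrt\epsilon$ without penalty. The exponent $23/18$ comes from optimizing over this freedom.

Section 2 fixes notation. Section 3 reduces the problem to a question about cycles in an automaton. Section 4 settles the binary case and gives bounds for all alphabets, and Section 5 treats three letters. The longer proofs are in the appendices.

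## 2 Preliminaries

Let $\Sigma_m=\{0,\dots,m-1\}$, and let $\Delta\subset\mathbb R^m$ be the simplex of probability vectors, with center $x^\circ$. For $c\in\mathbb R^m$ put $\tau(c)=\sum_a c_a$. The vector of letter counts of a string $\sigma$ is $c(\sigma)$. The frequency vector of the first $n$ letters of a sequence $S$ is $\vec\pi(S,n)$. A set of sequences is *saturated* if membership of $S$ depends only on the set of limit points of $\vec\pi(S,n)$.

Logarithms are natural, and $D$ denotes relative entropy. The *loss vector* of a positive $\alpha\in\Delta$ is $g_\alpha=(-\log\alpha_a)_a$. Thus

$$\langle g_\alpha,f\rangle=H(f)+D(f\|\alpha)\qquad(f\in\Delta).$$

We fix $\eta\in(0,1)$ and write

$$h=\eta\log m,\qquad M=\{x\in\Delta\mid H(x)=h\},\qquad \delta=\sqrt\epsilon,\qquad\lambda=\log(1/\epsilon).$$

The number $\epsilon$ is always sufficiently small. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on $m$ and $\eta$. The letter $C$ denotes a large constant that may change from line to line.

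## 3 Dimension with a Bounded Number of States

**Definition.** ([9]) A *finite-state gambler* $G$ is a deterministic finite automaton over $\Sigma_m$ with a bet $\beta_q\in\Delta$ at each state $q$. Reading $a$ in state $q$ incurs the loss $-\log\beta_q(a)$, and $\mathrm{loss}(\sigma)$ is the total loss on $\sigma$. The *$s$-gale* of $G$ is

$$d(\sigma)=m^{s|\sigma|}e^{-\mathrm{loss}(\sigma)}.$$

It *succeeds* on $X$ if it is unbounded along every $S\in X$. It *succeeds strongly* if it tends to infinity along every $S\in X$.

Replacing Hausdorff dimension by packing dimension, and success by strong success, gives the *strong version* of $\mathrm{St}(X,\epsilon)$. Requiring rational bets would not affect our results [12, Observation 3.1].

**Theorem 3.1.** ([12, Theorem 5.7]) *If $X$ is saturated and nonempty, then*

$$\dim_{\mathrm{FS}}(X)=\dim_{\mathrm H}(X)=\sup_{S\in X}\liminf_{n\to\infty}\frac{H(\vec\pi(S,n))}{\log m}.$$

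*The same holds for $\mathrm{Dim}_{\mathrm{FS}}$ and $\dim_{\mathrm P}$, with $\limsup$ in place of $\liminf$.*

**Definition.** A gambler with positive bets has *regret $R$ against* a positive $\alpha\in\Delta$ if every closed walk in its transition graph has loss at most $\langle g_\alpha,c\rangle+R\tau(c)$, where $c$ is the count vector of the walk. It is *$\epsilon$-adequate* if, for every $x\in M$, it has regret $\epsilon$ against some $\alpha$ with $D(x\|\alpha)\le\epsilon$.

By Pinsker's inequality, such an $\alpha$ is within $O(\delta)$ of $x$.

**Lemma 3.2.**

1. *If the $(\eta+\epsilon)$-gale of a $K$-state gambler succeeds on $E_\eta$, then some strongly connected gambler with at most $K$ states is $(\epsilon\log m)$-adequate.*
2. *The $(\eta+4\epsilon)$-gale of an $\epsilon$-adequate gambler succeeds on every saturated set of Hausdorff dimension $\eta$. It succeeds strongly on every saturated set of packing dimension $\eta$.*

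The set $E_\eta$ is saturated, and both of its dimensions are $\eta$. All the bounds below therefore hold, with the same proofs, for the strong version of $\mathrm{St}$.

**Lemma 3.3.**

1. *Suppose that $G$ has regret $\epsilon$ against each of $\alpha^1,\dots,\alpha^n$. Let $\gamma=\sum t_ig_{\alpha^i}$ be a convex combination, and let $\alpha\in\Delta$ be proportional to $e^{-\gamma}$. Then $\gamma-g_\alpha=(\kappa,\dots,\kappa)$, where $\kappa\le\sum t_iD(x\|\alpha^i)$ for every $x\in\Delta$. Moreover, $G$ has regret $\epsilon+\kappa$ against $\alpha$.*
2. *Suppose that $G$ has regret $R$ against $\alpha$. Then some simple cycle, with count vector $c$, has loss at least $\langle g_\alpha,c\rangle$, and at least half of its states satisfy $|\beta_q-\alpha|\lesssim R$.*

## 4 Logarithmic and Polynomial Bounds

Over two letters, $M$ has two points. A saturating counter, as in finite-memory hypothesis testing [13], suffices.

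**Theorem 4.1.** *Let $m=2$. Then $\mathrm{St}(E_\eta,\epsilon)\gtrsim\lambda$, and $\mathrm{St}(X,\epsilon)\lesssim\lambda$ for every saturated $X$ of Hausdorff dimension $\eta$.*

Once $M$ is uncountable, the cost is polynomial.

**Theorem 4.2.** *Let $m\ge3$. Then $\mathrm{St}(E_\eta,\epsilon)\gtrsim\epsilon^{-(m-2)}$, and $\mathrm{St}(X,\epsilon)\lesssim(\lambda/\epsilon)^m$ for every saturated $X$.*

## 5 Ternary Saturated Sets and the Exponent 23/18

In this section $m=3$. Let $x(s)$ be a regular parametrization of $M$ inside the open simplex, and put $g(s)=g_{x(s)}$. Differentiating $\sum_a x_a=1$ gives

$$\langle g',x\rangle=0,\qquad\langle g'',x\rangle=-\langle g',x'\rangle>0.\tag{5.1}$$

In particular, $g'$ and $g''$ are linearly independent.

**Theorem 5.1.** *For every $\eta\in(0,1)$, we have $\mathrm{St}(E_\eta,\epsilon)\ge\epsilon^{-23/18}\lambda^{-O(1)}$.*

If $\eta>\log_32$, then $M$ is a closed analytic convex curve in the open simplex.

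**Definition.** A number $\eta\in(\log_32,1)$ is *regular* if $\det(g',g'',g''')$ has only simple zeros on $M$.

**Observation 5.2.** *Every $\eta<1$ sufficiently close to 1 is regular.*

*Proof.* Write the points of $M$ as $x_a=(1+tX_a)/3$, where $X_a=\cos(\theta+2\pi a/3)+O(t)$ and $t\to0$ as $\eta\to1$. All error terms here are smooth in $\theta$. Constancy of the entropy says that $\frac{t^2}2\sum X_a^2-\frac{t^3}6\sum X_a^3+O(t^4)$ is constant. Hence

$$\sum_ag_a=\text{const}-\frac{t^3}6\sum_aX_a^3+O(t^4)=\text{const}-\frac{t^3}8\cos3\theta+O(t^4).$$

After an affine change of coordinates, $g$ therefore converges smoothly to $(\cos\theta,\sin\theta,\cos3\theta)$. For this curve the determinant is $24\sin3\theta$. □

**Theorem 5.3.** *If $\eta$ is regular, then $\mathrm{St}(X,\epsilon)\le\epsilon^{-23/18}\lambda^{O(1)}$ for every saturated $X$ of Hausdorff dimension $\eta$.*

These three results give the Main Theorem. To restate it as a rate of convergence, let $\dim_K(X)$ be the infimum of the $s$ for which the $s$-gale of some $K$-state gambler succeeds on $X$.

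**Corollary 5.4.** *If $\eta$ is regular, then the supremum of $\dim_K(X)-\dim_{\mathrm H}(X)$ over the saturated ternary sets of Hausdorff dimension $\eta$ is $K^{-18/23}$, up to powers of $\log K$.*

Here is an informal account of the exponent. The gambler stores approximate letter counts, and it forgets by subtracting integer vectors that lie close to the normal of its curve of bets. It needs $1/\epsilon$ positions along the curve, a counter of some range $J$ across the curve, and a clock of some range $T$.

A subtractable vector of length $T$ typically exists only when $T\gtrsim(J\delta)^{-1/2}$, so the cost is about $\epsilon^{-1}(J/\delta)^{1/2}$. To make $J$ small, the gambler bends its curve so that the normals pass through rational points of small height. The curve must stay within $O(\delta)$ of $M$, and this forces $J\gtrsim\delta^{-1/9}$. The result is $\epsilon^{-1}\delta^{-5/9}=\epsilon^{-23/18}$.

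## 6 Conclusion

Passing from one Eggleston set to the union $E_\eta$ leaves the dimension unchanged. For $m\ge3$, it raises the number of states from one to a power of $1/\epsilon$. We have determined this power for three letters and regular $\eta$.

For the remaining ternary dimensions, we prove only that the worst-case exponent lies in $[23/18,3]$. For $m\ge4$, we prove only that it lies in $[m-2,m]$. Our construction joins arcs with different centers tangentially, and we do not know the right substitute for this step on a hypersurface.

## References

[1] K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* 37, 2007.

[2] L. Barreira, B. Saussol, and J. Schmeling. Distribution of frequencies of digits via multifractal analysis. *J. Number Theory* 97, 2002.

[3] A. S. Besicovitch. On the sum of digits of real numbers represented in the dyadic system. *Math. Ann.* 110, 1934.

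[4] É. Borel. Les probabilités dénombrables et leurs applications arithmétiques. *Rend. Circ. Mat. Palermo* 27, 1909.

[5] M. Branton and P. Sargos. Points entiers au voisinage d'une courbe plane à très faible courbure. *Bull. Sci. Math.* 118, 1994.

[6] H. Cajar. *Billingsley Dimension in Probability Spaces.* Springer, 1981.

[7] J. W. S. Cassels. *An Introduction to the Geometry of Numbers.* Springer, 1959.

[8] H. Chen and A. Haynes. Expected value of the smallest denominator in a random interval of fixed radius. *Int. J. Number Theory* 19, 2023.

[9] J. J. Dai, J. I. Lathrop, J. H. Lutz, and E. Mayordomo. Finite-state dimension. *Theoret. Comput. Sci.* 310, 2004.

[10] R. Dar and M. Feder. Finite-memory prediction as well as the empirical mean. arXiv:1102.2836.

[11] H. G. Eggleston. The fractional dimension of a set defined by decimal properties. *Quart. J. Math.* 20, 1949.

[12] X. Gu and J. H. Lutz. Dimension and relative frequencies. arXiv:cs/0703085.

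[13] M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.

[14] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.

[15] D. Y. Kleinbock and G. A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 1998.

[16] J. H. Lutz. Dimension in complexity classes. *SIAM J. Comput.* 32, 2003.

[17] J. Marklof. Smallest denominators. arXiv:2310.11251.

[18] E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. Inform. Theory* 50, 2004.

[19] L. Olsen. Applications of multifractal divergence points to sets of numbers defined by their $N$-adic expansion. *Math. Proc. Cambridge Philos. Soc.* 136, 2004.

[20] D. Rajwan and M. Feder. Universal finite memory machines for coding binary sequences. *Proc. Data Compression Conference*, 2000.

[21] B. Volkmann. Über Hausdorffsche Dimensionen von Mengen, die durch Zifferneigenschaften charakterisiert sind. VI. *Math. Z.* 68, 1958.

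## A Appendix for Section 3

**Proof of Lemma 3.2.** (1) Every string is a prefix of a member of $E_\eta$, so all reachable bets are positive. Restrict the gambler to a reachable strongly connected component with no outgoing edges.

For $f\in\Delta$, let $\Omega(f)$ be the largest mean loss of a circulation of total mass 1 with letter frequencies $f$. This function is concave and piecewise linear. The stationary flow under independent letters of law $f$ shows that $\Omega(f)\ge H(f)$. Every such circulation is the limiting edge distribution of some sequence, so success on $E_\eta$ gives $\Omega\le h+\epsilon\log m$ on $M$.

Fix $x\in M$. Choose $\gamma\in\mathbb R^m$ with $\Omega\le\langle\gamma,\cdot\rangle$ on $\Delta$ and equality at $x$. Write $\gamma=g_\alpha+(\kappa,\dots,\kappa)$. Evaluation at $\alpha$ gives $\kappa\ge0$, and evaluation at $x$ gives $D(x\|\alpha)+\kappa\le\epsilon\log m$. The gambler has regret $\kappa$ against $\alpha$.

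(2) If $H(f)\le h$, write $f=x+t(x-x^\circ)$ with $x\in M$ and $t\ge0$. The distribution $\alpha$ supplied for $x$ satisfies

$$\langle g_\alpha,x\rangle\le h+\epsilon\le\log m\le\langle g_\alpha,x^\circ\rangle.$$

Hence $\langle g_\alpha,f\rangle\le h+\epsilon$. Every walk splits into closed walks and a bounded remainder. So along any prefixes whose frequencies tend to $f$, the loss per letter is at most $h+2\epsilon+o(1)$. Theorem 3.1 and the compactness of $\Delta$ now give both assertions. □

**Proof of Lemma 3.3.** (1) We have $\kappa=\langle\gamma-g_\alpha,x\rangle\le\langle\gamma,x\rangle-H(x)$, which is the stated bound. Averaging the regret inequalities proves the last assertion.

(2) In each state $q$, play a letter maximizing $\log(\alpha_a/\beta_q(a))$. This maximum is $\gtrsim|\beta_q-\alpha|$. The resulting path enters a simple cycle, on which the mean of these nonnegative quantities is at most $R$. Apply Markov's inequality. □

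## B Appendix for Section 4

**Proof of Theorem 4.1.** Write $M=\{\alpha,\alpha'\}$, with $t=\alpha_0/\alpha_1>1$. Use the states $r\in\{-R,\dots,R\}$. The letter 0 raises $r$ and the letter 1 lowers it, with truncation at the ends. Bet $\beta_r=w_r\alpha+(1-w_r)\alpha'$, where $w_r=t^r/(1+t^r)$.

Without truncation, $\log(\alpha_a/\beta_r(a))$ is exactly the increment of $\log w_r$. Truncation costs at most $-\log w_R\le t^{-R}$ per letter. So the regret against $\alpha$, and by symmetry against $\alpha'$, is $t^{-R}$. Take $R\asymp\lambda$ and apply Lemma 3.2.

Conversely, consider a strongly connected $\epsilon$-adequate gambler with $K$ states. It has regret $\epsilon$ against distributions $\alpha$ and $\alpha'$ that are $O(\delta)$-close to the two points of $M$. Under independent input of law $\alpha$, every state has stationary probability at least $C^{-K}$, because it is within $K$ steps of the most probable state. Hence $D(\alpha\|\beta_q)\le C^K\epsilon$ for all $q$. The same holds for $\alpha'$, so $C^K\epsilon\gtrsim1$. □

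**Proof of Theorem 4.2.** On a string of length $n$ and frequency $f$, Laplace's rule has loss at most $nH(f)+(m-1)\log(n+1)$. Restart it every $n=\lceil C\lambda/\epsilon\rceil$ letters. This uses at most $n^m$ states. Concavity of $H$ and Theorem 3.1 give the upper bound.

For the lower bound, let $G$ be $\epsilon$-adequate and put $k=m-2$. Fix a compact piece of $M$ in the open simplex. Near any point $x$ of it, choose $k+1$ points of $M$ forming an almost regular simplex of side $C\delta$. For large $C$, the loss vectors supplied by adequacy span, modulo constant vectors, a $k$-simplex of inradius at least $\delta$.

Apply Lemma 3.3 to a $C\epsilon$-separated subset of this simplex. We obtain $\gtrsim\delta^{-k}$ distinct bets within $O(\delta)$ of $x$. There are $\gtrsim\delta^{-k}$ disjoint neighborhoods of this kind. □

## C Appendix for Section 5

We use the standard facts on successive minima from [7]: Minkowski's two theorems, Mahler's duality theorem, and the comparability of the covering radius with the last minimum. We also use the following two results.

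**Theorem C.1.** ([15]) *Let $u$ be an analytic map from an interval to $\mathbb R^3$ with linearly independent coordinates. For almost every $s$,*

$$\inf_{0\ne c\in\mathbb Z^3}|c|^{5/2}\,|\langle u(s),c\rangle|>0.$$

**Theorem C.2.** (van der Corput's estimate; see [5]) *Let $f$ be $C^2$ on an interval of length $X\ge1$, with $|f''|\asymp\Theta\lesssim1$. The number of integers $n$ in the interval for which $f(n)$ is within $t$ of an integer is $O(Xt+X\Theta^{1/3}+\Theta^{-1/2})$.*

### C.1 The lower bound

**Proof of Theorem 5.1.** By Lemma 3.2, it suffices to consider a strongly connected $\epsilon$-adequate gambler with $K$ states. Put

$$F=K\epsilon,\qquad N=\lceil\lambda^3\rceil,\qquad J_0=\delta^{-1/9}/N.$$

We show that $F\gtrsim\delta^{-5/9}N^{-5}$.

*Coordinates.* Work on a short arc $x(s)$ of $M$. Put $e_1=-x'(0)$, and choose $e_2\ne0$ with $\tau(e_2)=\langle g'(0),e_2\rangle=0$. Give each $\gamma\in\mathbb R^3$ the coordinates $\xi=\langle\gamma,e_1\rangle$ and $\zeta=\langle\gamma,e_2\rangle$. If the arc is short enough, then $g$ is a graph $\zeta=Z(\xi)$ with $|Z'|\le1/20$, and $x$ is a graph over the $e_1$-axis with slope at most 1.

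Take points $x_i=x(s_i)$ with spacing $C\delta$. Let $\gamma_i=g(s_i)+O(\delta)$ be the loss vectors supplied by adequacy, with coordinates $(\xi_i,\zeta_i)$. Define

$$r_{il}=\xi_l-\xi_i,\qquad p_i=\frac{\zeta_{i+1}-\zeta_i}{\xi_{i+1}-\xi_i},\qquad z_{il}=\zeta_l-\zeta_i-p_ir_{il}.$$

For large $C$ we have $r_{i,i+1}\asymp\delta$ and $|p_i|\le1/10$. Relative to an index $i$, give $c\in\mathbb R^3$ the coordinates $(\tau,j,y)$ defined by

$$c=\tau x_i+(y-p_ij)e_1+je_2.$$

Then

$$\langle\gamma_l-\gamma_i,c\rangle=r_{il}y+z_{il}j+O(r_{il}^2|\tau|),\qquad z_{i,i+1}=0.\tag{C.1}$$

We consider only the $\asymp1/\delta$ indices $i$ in the middle third of the arc. For each, put

$$J^\pm=\max_{|l-i|\ge N^2}\frac{\pm z_{il}}{r_{il}^2},\qquad J_1=\max\{1,\min(J^+,J^-)\}.$$

Let $J_2$ be the least $t$ for which some nonzero integer vector satisfies

$$|\tau|\le t^2,\qquad|j|\le t,\qquad|y|\le\delta t^2.\tag{C.2}$$

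Finally, put $J=\max(NJ_1,J_2)$. Since $|z_{il}|\lesssim|r_{il}|$, we have $J_1\lesssim1/(N^2\delta)$. Minkowski's theorem gives $J_2\lesssim\delta^{-1/5}$.

*Step 1: $J>J_0$ for all but a fraction $o(1)$ of the indices.*

Suppose that $J\le J_0$. We have

$$z_{il}=(Z'(\xi_i)-p_i)r_{il}+O(\delta+r_{il}^2).$$

Apply the smaller of the bounds $J^\pm$ to indices $l$ on both sides of $i$ with $|r_{il}|\asymp(\delta/J_0)^{1/2}$. This gives $|Z'(\xi_i)-p_i|\lesssim(\delta J_0)^{1/2}$.

Take $c\ne0$ satisfying (C.2) with $t=J_0$. For all $s$ within $O(\delta)$ of $s_i$,

$$|\tau|\le J_0^2,\qquad|c-\tau x(s)|\lesssim J_0,\qquad|\langle g'(s),c\rangle|\lesssim J_0^{3/2}\delta^{1/2}=J_0^{-3}N^{-9/2}.\tag{C.3}$$

It remains to show that the set of $s$ admitting such a $c$ has measure $o(1)$.

First let $|\tau|\ge CJ_0$. For a given $c$, the second condition confines $s$ to an interval. On that interval, by (5.1), the derivative of $\langle g'(s),c\rangle$ has size $\asymp|\tau|$. So $c$ accounts for measure $O(J_0^{-3}N^{-9/2}/|\tau|)$. There are $O(|\tau|J_0)$ such vectors for each $\tau$, and the total measure is $O(N^{-9/2})$.

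The remaining vectors have $|c|\lesssim J_0$. Theorem C.1 shows that they account for measure $o(1)$, provided that $\langle g,w\rangle$ is nonconstant for every real $w\ne0$. By analyticity, we may check this on a whole component of $M$ in the open simplex.

- If $h>\log2$, the vectors $w$ making $\langle g,w\rangle$ constant form a permutation-invariant space of dimension at most 1. So only $w=(1,1,1)$ needs checking. In that case $x'$ would be orthogonal to $(1,1,1)$, $g$, and $e^g$. By strict convexity of the exponential, these are independent when $x$ has distinct coordinates.
- If $h\le\log2$, the component joins interior points of two different edges of $\Delta$. Boundedness of $\langle g,w\rangle$ at the two ends forces two coordinates of $w$ to vanish, and no coordinate of $x$ is constant.

Let $Q_i$ be the set of states with $|\beta_q-x_i|\le C\delta$. These sets have bounded overlap. Hence there are $\gtrsim1/\delta$ indices with both $J>J_0$ and $|Q_i|\lesssim F/\delta$. Call these indices *good*.

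*Step 2: every good index has an integer vector $v$ with*

$$0<\tau\lesssim N^3F/J,\qquad|j|\lesssim\tau/J,\qquad|y|\lesssim N\delta\tau.\tag{C.4}$$

*Case A: $J=NJ_1$.* Choose $l$ attaining $J^+$, and write $r=r_{il}$ and $z=z_{il}\ge J_1r^2$. For $a\in[\frac13,\frac23]$ and $t\in[N\epsilon/r^2,2N\epsilon/r^2]$, put

$$\gamma=(1-a-t)\gamma_i+a\gamma_{i+1}+t\gamma_l,\qquad\alpha\propto e^{-\gamma}.$$

Note that $t|r|\lesssim\delta/N$. By Lemma 3.3(1), the regret against $\alpha$ is $O(N\epsilon)$.

In the $(\xi,\zeta)$-plane, these vectors fill a parallelogram of base $\asymp\delta$ and height $\gtrsim N\epsilon J_1$. So we can choose $\gtrsim J_1/(N\delta)$ of the distributions $\alpha$ that are $CN\epsilon$-separated. Lemma 3.3(2) assigns a simple cycle to each, and the distinguished halves of these cycles are disjoint subsets of $Q_i$. One cycle therefore has length $\tau\lesssim NF/J_1$.

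Let $v^+$ be its count vector, and put

$$d_n=\langle\gamma_n,v^+\rangle+\epsilon\tau-\mathrm{loss}\ge0.$$

The loss is at least $\langle g_\alpha,v^+\rangle$, so $(1-a-t)d_i+ad_{i+1}+td_l\lesssim N\epsilon\tau$. Applying (C.1) to $d_{i+1}-d_i$ gives $|y|\lesssim N\delta\tau$. Applying it to $d_l-d_i$ gives $zj\ge-Cr^2\tau$.

For a bound on the other side, let $\bar\gamma$ be the convex combination of $\gamma_i$ and $\gamma_{i+1}$ with the same $\xi$-coordinate as $\gamma$. The loss is at most $\langle\bar\gamma,v^+\rangle+\epsilon\tau$, so

$$\epsilon\tau\ge\langle g_\alpha-\bar\gamma,v^+\rangle=\tau\langle g_\alpha-\bar\gamma,x_i\rangle+tzj\ge-C\epsilon\tau+tzj.$$

Thus $v^+$ satisfies

$$-C\tau/J_1\le j\le C\tau/(NJ_1).$$

The same argument with $J^-$ gives a vector $v^-$ with the same bounds on $\tau$ and $y$, and with $-C\tau/(NJ_1)\le j\le C\tau/J_1$.

Either one of these vectors satisfies (C.4), or $j(v^+)<0<j(v^-)$. In the latter case put $T'=\max\tau(v^\pm)$. Start from zero, and repeatedly add $v^+$ if the current $j$-coordinate is nonnegative and $v^-$ otherwise. Stop when $\tau\ge NT'$. The sum has $|j|\lesssim T'/J_1$, so it satisfies (C.4).

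*Case B: $J=J_2$.* Let $n=\lfloor J/C'\rfloor$, where $C'$ is a large constant chosen below. For $a\in[\frac13,\frac23]$, let $\alpha\propto\exp(-(1-a)\gamma_i-a\gamma_{i+1})$, and put

$$Q'=\{q\mid|\beta_q-\alpha|\le C\epsilon n\}.$$

There are $\gtrsim1/(\delta n)$ disjoint sets of this form in $Q_i$. Fix $a$ so that $|Q'|\lesssim Fn$.

For $l\in\{i,i+1\}$, the edge weights $\gamma_l(\text{letter})+\epsilon-\mathrm{loss}$ have no negative cycle. Adding the differences of a shortest-path potential makes them nonnegative. Call the sum of the two resulting weights the *slack* of an edge. If two walks have the same initial state and the same final state, then the difference $c$ of their count vectors satisfies

$$|\langle\gamma_{i+1}-\gamma_i,c\rangle|\le\text{the total slack of the two walks}.\tag{C.5}$$

In state $q$, draw the next letter from $\alpha+u_q/n$, where $u_q$ maximizes $\langle u,\log(\alpha/\beta_q)\rangle$ subject to $\tau(u)=0$ and $|u|\le1$. The expected loss then exceeds that of $\alpha$ by $\gtrsim|\beta_q-\alpha|/n$. Start this Markov chain from a stationary distribution. The potentials cancel in expectation, so Lemma 3.3(1) gives

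$$\mathbb E(\text{slack per letter})\lesssim\epsilon,\qquad\mathbb E|\beta_q-\alpha|\lesssim\epsilon n.$$

Also, $\mathbb E|c-\tau x_i|\lesssim n$ for a walk of length $\tau\le3n^2$.

A *branch* is a run of this chain whose length is uniform in $(n^2,2n^2]$. Call it *good* if it ends in $Q'$, has slack at most $C\epsilon n^2$, and satisfies $|c-\tau x_i|\le Cn$. Call a state *rich* if a branch from it is good with probability at least $1/2$. With large constants, Markov's inequality shows that the rich states have stationary probability at least $9/10$.

The good branches from a rich state have $\gtrsim n^4$ distinct count vectors. To see this, compare a branch with independent letters of law $\alpha$. The likelihood ratio has second moment at most $(1+C/n^2)^{2n^2}=O(1)$. By Cauchy–Schwarz, the good count vectors have probability $\gtrsim1$ under the independent law. Under that law, each count vector has probability $O(n^{-2}\cdot n^{-2})$.

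These count vectors lead to distinct states. Otherwise (C.1) and (C.5) would give a nonzero solution of (C.2) with $t=O(n)$, which is impossible for large $C'$. Thus the good branches from each rich state reach $\gtrsim n^4$ states of $Q'$. In particular, $|Q'|\gtrsim n^4$.

Cut a stationary path into $R=\lceil C|Q'|/n^4\rceil$ segments of length $3n^2$. Give each segment the weight

$$\frac{\text{slack}}{\epsilon n^2}+\frac{|c-\tau x_i|}{n},$$

whose mean is $O(1)$. Apply Markov's inequality and the discrete weak-type maximal inequality. They give a path on which at least $R/2$ segments start at rich states and have all forward averages of the weights bounded by a constant.

By the choice of $R$, good branches from two of these starting points end in the same state. Compare the earlier branch with the walk that follows the path to the later point and then takes the later branch. The difference $v$ of their count vectors satisfies

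$$n^2\le\tau\lesssim Rn^2\lesssim F/n,\qquad|j|\lesssim\tau/n.$$

Their total slack is $O(\epsilon\tau)$, so (C.1) and (C.5) give $|y|\lesssim\delta\tau$. This proves (C.4).

*Step 3: many of the cones in (C.4) are disjoint.*

Sort the good indices by the dyadic sizes of $J_1$ and $J$, and by which of $J^\pm$ is smaller. Some class contains $\gtrsim1/(\delta\lambda^2)$ indices. It has an $N^2$-separated subset $I$ of size $\gtrsim1/(\delta\lambda^2N^2)$. From now on, $J_1$ and $J$ denote the lower ends of the common dyadic ranges.

We have $z_{il}+z_{li}=(p_l-p_i)r_{il}$. Consequently, one of the two functions $i\mapsto4J_1\xi_i\mp p_i$ is nondecreasing on $I$. Its total increase is $O(J_1)$.

Consider the intervals $[\xi_i,\xi_l]$, with $i,l\in I$, on which its mean slope exceeds $CJ_1\lambda^2$. Their union has a subcover of multiplicity at most 2, so it has length $O(1/(C\lambda^2))$. It therefore contains $O(1/(C\lambda^2N^2\delta))$ points $\xi_i$ with $i\in I$. Delete these indices. For large $C$, half of $I$ remains, and on the remainder

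$$|p_l-p_i|\lesssim J_1\lambda^2|r_{il}|\lesssim(J/\lambda)|r_{il}|.\tag{C.6}$$

Suppose that a vector $c$ with $\tau>0$ satisfies $|j|\lesssim\tau/J$ and $|y|\lesssim N\delta\tau$ relative to two distinct indices $i,l\in I$. Let $(X,Y)$ and $(X_i,Y_i)$ be the coordinates of $c/\tau-x(0)$ and $x_i-x(0)$ in the basis $e_1,e_2$. Subtracting the two values of $y/\tau$ gives

$$X_l-X_i+p_l(Y_l-Y_i)+(p_i-p_l)(Y-Y_i)=O(N\delta).$$

The sum $X_l-X_i+p_l(Y_l-Y_i)$ has size $\asymp|r_{il}|\gtrsim N^2\delta$. The last term is $O(|r_{il}|/\lambda)$ by (C.6). This is a contradiction.

*Step 4: counting integer vectors.*

Put $T=CN^3F/J$. For each $i\in I$, replace its vector $v$ by a multiple with $T\le\tau\le2T$. Let $w$ be a nonzero solution of (C.2) with $t=2J$.

The vectors $v+kw$ with $|k|\le T/(8J^2)$ number $\gtrsim\max(1,T/J^2)$. They have $\tau\asymp T$ and satisfy the cone conditions of Step 3, so different indices give different vectors.

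All these vectors lie within $O(T/J)$ of the cone over $M$, because $N\delta\lesssim1/J$. There are $O(T^2\max(1,T/J))$ such integer vectors with $\tau\asymp T$. Whether or not $T\ge J$, it follows that $|I|\lesssim T^2J$. Hence

$$\frac1{\delta N^3}\lesssim\frac{N^6F^2}{J}.$$

Since $J\gtrsim J_0$, this gives $F^2\gtrsim\delta^{-10/9}N^{-10}$. □

### C.2 A curve with rational centers

From now on $\eta$ is regular, and

$$J=\delta^{-1/9},\qquad\ell=J^{-5},\qquad W=1/\epsilon.$$

Arclengths and normals refer to the Fisher inner product $\sum_ap_ap'_a/\alpha_a$ at $\alpha$. Parametrize $M$ by arclength, and let $n(s)$ be its outward unit normal. Let $\Lambda(s)$ be the third successive minimum, with respect to $\mathbb Z^3$, of the box

$$\mathcal P(s)=\{\tau x+jn+yx'\mid|\tau|\le J^2,\ |j|\le J,\ |y|\le J^{-3}\}.$$

This box has volume $\asymp1$. Thus $\Lambda\gtrsim1$, and its first minimum is $\gtrsim\Lambda^{-2}$. Moving $s$ by $O(\ell)$ changes the box, and hence $\Lambda$, by at most a constant factor.

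**Lemma C.3.** *We have $\Lambda\lesssim J^3$, $\int\Lambda\,ds\lesssim1$, and $\int\Lambda^2\,ds\lesssim J$.*

*Proof.* If $\Lambda(s)>R\ge1$, duality gives a nonzero $u\in\mathbb Z^3$ with

$$|\langle u,x\rangle|\lesssim\frac1{RJ^2},\qquad|\langle u,n\rangle|\lesssim\frac1{RJ},\qquad|u|\asymp|\langle u,x'\rangle|\lesssim\frac{J^3}R.$$

This proves the first bound. Since $M$ is convex, a given $u$ satisfies these conditions on a set of measure $O(1/(RJ^2|u|))$.

The vector $g'$ annihilates both $x$ and $n$. So if $|u|\asymp U$, then $u$ is within $O(1/J)=O(U^{-1/3})$ of the cone over $g'$. We claim that there are $O(U^{5/3})$ such vectors.

In finitely many projective charts, $g'$ is the graph of a function whose second derivative has only simple zeros. This is where regularity is used. Fix the coordinate of $u$ that serves as denominator. On a dyadic piece at distance $X\ge U^{-1/3}$ from the zeros, Theorem C.2 applies with length $O(UX)$ and $\Theta\asymp X/U$. It gives $O(U^{2/3}X+(U/X)^{1/2})$ points, and these bounds sum to $O(U^{2/3})$. The pieces within $U^{-1/3}$ of a zero trivially contain $O(U^{2/3})$ points. Summing over the denominator proves the claim.

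Summing over dyadic $U\lesssim J^3/R$ now shows that $\{\Lambda>R\}$ has measure $O(R^{-5/3})$. Both integral bounds follow. □

For a curve $\Gamma$ with arclength parametrization $\alpha(s)$ and unit normal $\nu(s)$, define the *coordinates of $c$ at $s$* by

$$c=\tau(c)\alpha(s)+j(c)\nu(s)+y(c)\alpha'(s).$$

For a fixed $e\in\Gamma$, put

$$r(s)=|e-\alpha(s)|,\qquad A(s)=D(\alpha(s)\|e),\qquad B(s)=\langle g_e-g_{\alpha(s)},\nu(s)\rangle.$$

Then $A\asymp r^2$ and $A'=\langle g_e-g_\alpha,\alpha'\rangle=O(r)$, and

$$\langle g_{\alpha(s)}-g_e,c\rangle=-A\,\tau(c)-B\,j(c)-A'\,y(c).\tag{C.7}$$

**Lemma C.4.** *There are a constant $C_0$ and a closed $C^1$ curve $\Gamma$ with the following properties.*

1. *$\Gamma$ is invariant under permutations of the letters. It is a normal graph over $M$ of height $O(\delta)$ and slope $O(J^{-4})$. Both $\alpha'$ and $\nu$ are $O(J)$-Lipschitz.*
2. *For every $e\in\Gamma$, $|B|\lesssim\min(Jr^2,\,J^{-8}+r^2)$. At the two points of $\Gamma$ with $\alpha_0=\alpha_1$, we have $|B|\lesssim r^2$.*
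3. *$\Gamma$ splits into cells $I$ of length $\asymp\delta$. Each has integer vectors $w_I,v_I$ that satisfy, throughout $I$,*

$$y(w_I)=0,\qquad|\tau(w_I)|<C_0J|j(w_I)|\lesssim1/\delta,$$

$$C_0J|j(v_I)|+|y(v_I)|/\delta\le\tfrac12\tau(v_I),\qquad0<\tau(v_I)\lesssim1/\delta.$$

*Moreover,*

$$\delta\sum_I\bigl(\tau(v_I)+J^2\bigr)\bigl(\max_I|j(w_I)|+J\bigr)\lesssim\lambda J^5.\tag{C.8}$$

*Proof.* For a positive vector $w$, put $\hat w=w/\tau(w)$. Call a level curve of $\alpha\mapsto\langle g_\alpha,w\rangle$ a *circle with center $w$*. Its normal at $\alpha$ passes through $\hat w$. Hence circles with centers $w,w'$ are tangent wherever they meet on the segment $[\hat w,\hat w']$.

We choose centers $w_0,w_1,\dots$ alternately inside and outside $M$. We follow a circle with center $w_i$ until it meets $[\hat w_i,\hat w_{i+1}]$, and then continue on a circle with center $w_{i+1}$. We do this between two adjacent symmetry axes and extend by reflection.

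*Choice of centers.* Use the coordinates $x(s)+zn(s)$ near $M$, and fix a small constant $\theta>0$. Every translate of $C\Lambda\mathcal P$ contains an integer point. So, for any prescribed position and sign, there is a center $w_i$ with $\tau(w_i)\lesssim\Lambda J^2$ whose coordinates satisfy

$$|s_i-\text{the prescribed position}|\le\theta\ell,\qquad|Jz_i\mp1|\le\theta.$$

We take odd-numbered centers outside $M$. For $|s-s_i|\lesssim\ell$ and $|z|\lesssim\delta$, orthogonality to $\hat w_i-\alpha$ reads

$$\frac{dz}{ds}=\frac{s-s_i}{z_i}\bigl(1+O(1/J)\bigr)+O(\delta).\tag{C.9}$$

The junction of circles $i$ and $i+1$ is at $(s_i+s_{i+1})/2+O(\theta\ell)$. Let $Z_i\delta$ be the height of the curve at $s_i$, and put $D_i=(s_{i+1}-s_i)/\ell$. Since $J\ell^2=\delta$, integration of (C.9) gives

$$Z_{i+1}-Z_i=(-1)^{i+1}D_i^2/4+O(\theta).$$

Choose $D_i=2+O(\theta)$ when this increment points toward zero, and $D_i=1+O(\theta)$ otherwise. Then the $Z_i$ stay bounded.

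For the first and last centers use $(1,1,1)$, on arcs of length $\sqrt\delta+O(\ell)$ ending at the axes. These circles have bounded curvature and meet the axes orthogonally. Along them the height changes by $O(\delta)$, and the slope is $O(\sqrt\delta)$. The neighboring center is outside $M$, and the junction with its circle is within $O(\sqrt\delta/J)=o(\ell)$ of its position. Reflection now gives a closed $C^1$ curve satisfying (1).

The curvature bound gives $|B|\lesssim Jr^2$. The height and slope bounds give

$$|B|\lesssim\delta+J^{-4}r+r^2\lesssim J^{-8}+r^2.$$

At an axis the slope vanishes, so $|B|\lesssim\delta+r^2$. The curvature is also bounded within distance $\asymp\sqrt\delta$ of the axis. Together these facts prove (2).

*Choice of $w_I$ and $v_I$.* Split $\Gamma$ into arcs of length $\asymp\ell$, each with a single center $w$, which we take to be primitive. Every cell in such an arc uses $w_I=w$. Its required properties follow from the construction and from $\Lambda\lesssim J^3$.

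Finding $v_I$ is a smallest-denominator problem of the kind studied in [8, 17]. Rescale the box $\mathcal P$ at one point of the arc to the unit cube. Then $w$ has some length $\omega$ with $\Lambda^{-2}\lesssim\omega\lesssim\Lambda$, and its $j$-component is comparable to $\omega$. This also holds for $w=(1,1,1)$.

Project along $w$ onto the plane $j=0$. The image of $\mathbb Z^3$ is a plane lattice of covolume $V\asymp1/\omega$. Its minima $m_1\le m_2$ satisfy $m_2\lesssim\Lambda$. The normal plane spanned by $\alpha(s)$ and $w$ projects to a line $y=u\tau$, where $u$ is bounded and is a bi-Lipschitz function of $s/\ell$.

Let $\mu_1(u)\le\mu_2(u)$ be the minima of the parallelogram

$$|\tau|\le1,\qquad|y-u\tau|\le J^{-4}.$$

Then $\mu_1\mu_2\asymp J^4V$ and $\mu_2\lesssim J^4\Lambda$. A primitive vector $p$ can witness $\mu_1\le t$ only if $|p|\lesssim t$. It then does so for a set of $u$ of measure $O(t/(J^4|p|))$. The sum of $1/|p|$ over these vectors is $O(1/m_1+t/V)$. Taking $t\asymp J^4V/T$ gives

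$$\mathrm{meas}\{\mu_2>T\}\lesssim\frac\Lambda T+\frac{J^4V}{T^2}.$$

So the mean of $\mu_2$ over the arc is $O(J^2\omega^{-1/2}+\lambda\Lambda)$.

Split the arc into cells whose length is a small constant times $\delta$. In each cell, choose a point where $\mu_2$ is at most its mean over the cell. The translate of the $O(\mu_2)$-dilate of the parallelogram centered at $C(\mu_2+\omega)(1,u)$ contains a lattice point. Lift it to $\mathbb Z^3$, and reduce it modulo $w$ to make its component along $\nu$ as small as possible.

In the coordinates of $\Gamma$, the resulting vector $v_I$ has

$$\tau\asymp CJ^2(\mu_2+\omega),\qquad|j|\lesssim J\omega+J^{-7}\mu_2,\qquad|y|\lesssim J^{-7}\mu_2.$$

For large $C$ and short cells, the required inequality holds throughout the cell. If $\tau(v_I)>C/\delta$, use instead an integer vector nearest to $C\alpha(s)/\delta$.

On this arc, the mean of the summand in (C.8) is therefore

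$$\lesssim J^3(1+\omega)\bigl(J^2\omega^{-1/2}+\lambda\Lambda\bigr)\lesssim J^5\Lambda+\lambda J^3\Lambda^2.$$

Lemma C.3 gives (C.8). □

### C.3 Tracking along the curve

We read the input in blocks of length $b=\lceil\lambda^2\rceil$. Let $\rho>0$ be a sufficiently small constant. Implied constants in the next lemma do not depend on $\rho$.

**Lemma C.5.** *There is a set of at most $WJ^5\lambda^{O(1)}$ tracking states, each with a position $s$ on $\Gamma$ and a positive bet $p$, with the following properties.*

1. *Every position is within $O(\epsilon)$ of the position of a designated "fresh" tracking state.*
2. *A block whose count vector $c$ satisfies $|c/b-\alpha(s)|\le2\rho$ determines a next tracking state. The position changes by $O(\rho b\epsilon)$.*
3. *For every $e\in\Gamma$, and every run of such blocks starting from a fresh state,*

$$\sum_{\text{blocks}}\bigl(\langle g_p-g_e,c\rangle+W\Delta A\bigr)\le O(1)+\sum_{\text{blocks}}\bigl(O(\epsilon b^5)-\tfrac14bA(s)\bigr).$$

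*Here $\Delta A$ is the increment of $A$ over the block.*

*Proof.* A state consists of the following data.

- An integer vector $\mathbf n=\tau\alpha(s)+j^*\nu(s)$, which determines the position $s$.
- A real number $j\equiv j^*\pmod J$.
- A multiple $\tau_0$ of $P=\lceil C_3J^2\rceil$ with $0\le\tau-\tau_0<2P$.

We will choose large constants $C_1,C_2,C_3,C_4$ in this order, and then take $\rho$ small. Put

$$R=|\tau-W|+C_0J|j^*-j|,$$

$$\psi=\epsilon b^4J^2\cosh\Bigl(\frac j{b^2J}\Bigr)\exp\Bigl(-\frac{C_4(\tau-\tau_0)}{b^3J^2}\Bigr).$$

Define $j_{\max}>0$ by $\epsilon b^4J^2\cosh(j_{\max}/(b^2J))=1$, so that $j_{\max}=J\lambda^{O(1)}$. We will maintain

$$|j|\le j_{\max},\qquad R\lesssim1/\delta.$$

In this range, $(\tau,Ws,j^*)$ are locally bi-Lipschitz coordinates for $\mathbf n$. Writing $\psi_j=\partial\psi/\partial j$, the bet is

$$p_a\propto\alpha_a\exp(\psi_j\nu_a/\alpha_a).$$

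In a fresh state, $\mathbf n$ is within $O(1)$ of $W\Gamma$, $j=j^*$, and $\tau-\tau_0<P$.

*Transitions.* A block adds $c$ to $\mathbf n$ and leaves $j^*-j$ unchanged. An *event* occurs if now $|j|>j_{\max}$ or $\tau-\tau_0\ge2P$. At an event we do three things.

(a) Subtract from $\mathbf n$ an integer vector $v$ minimizing

$$|\tau-\tau(v)-W|+C_0J|j^*-j(v)-j|+|y(v)|/\delta.\tag{C.10}$$

(b) Restore the congruence $j\equiv j^*\pmod J$. If $|j|\ge2J$, move $j$ toward zero by an amount in $[J,2J)$. Otherwise choose $j\in[0,J)$.

(c) Reset $\tau_0$ so that $0\le\tau-\tau_0<P$.

The partial derivatives of $\mathbf n$ with respect to $\tau$, $j^*$, and $s$ are $\alpha$, $\nu$, and $W(\alpha'+O(\delta))$. Thus adding a vector $c$ with $|c|\lesssim b$ gives

$$W\Delta s=y(c)+O(\delta|c|),\qquad\Delta j^*=j(c)+O(\delta|c|).\tag{C.11}$$

In (a), comparison with $v=0$ gives $|y(v)|\le\delta R\lesssim1$. The part of $v$ in the normal plane leaves $s$ unchanged, and (C.11) applies to the rest. So (a) changes $s$ by $O(\epsilon|y(v)|)$, and it lowers $R$ by at least $|y(v)|/(2\delta)$.

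*Number of states.* Suppose that an event occurs in the cell $I$. By Lemma C.4(3), after (a) we have

$$|\tau-W|\le\tau(v_I),\qquad|j^*-j|\le|j(w_I)|+O(1).$$

Indeed, otherwise changing $v$ by $\pm v_I$ or $\pm w_I$ would lower (C.10). Step (b) changes $j$ by $O(J)$. Until the next event, $\tau$ changes by $O(P)$, the difference $j^*-j$ is constant, and $s$ changes by $O(P\epsilon)=o(\delta)$.

This proves the invariants and assertion (2). It also bounds the number of vectors $\mathbf n$ associated with $I$ by

$$O\Bigl(\delta W\bigl(\tau(v_I)+P\bigr)\bigl(\max_I|j(w_I)|+j_{\max}\bigr)\Bigr).$$

The same bound covers fresh states and their successors before the first event. For each $\mathbf n$ there are $\lambda^{O(1)}$ choices of $(j,\tau_0)$. Now (C.8) gives the stated number of states.

*The potential during a block.* Put

$$\Phi=WA+jB+C_1|j|A+\psi+C_2\delta(r+\delta)R.$$

By Lemma C.4(2), $\Phi\ge WA-O(1)$ when $C_1$ is large. At a fresh state, $\Phi=WA+O(1)$. It therefore suffices to prove (3) with $\Delta\Phi$ in place of $W\Delta A$.

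The definition of the bet gives

$$\langle g_p,c\rangle=\langle g_\alpha,c\rangle-\psi_j\,j(c)+O(b\psi_j^2).$$

We have $|A''|\lesssim1+Jr$ and $|B'|\lesssim Jr$ almost everywhere. Put $\mathcal E=\delta b(r+\delta)+\epsilon b^2$. Before any event is processed, (C.11) gives

$$\begin{aligned}
W\Delta A&=A'y(c)+O(\mathcal E),\\
\Delta(jB)&=B\,j(c)+O(\mathcal E),\\
\Delta(|j|A)&\le O(\rho bA+\mathcal E),\\
\Delta\bigl(\delta(r+\delta)R\bigr)&\le O(\mathcal E),\\
\Delta\psi&\le\psi_j\,j(c)+O(\delta b|\psi_j|)-\frac{C_4\psi}{2b^2J^2}.
\end{aligned}$$

In the last line, the time decay of $\psi$ has absorbed the second-order term in $\Delta j$. Since $\psi\lesssim1$ and $|\psi_j|\le\psi/(b^2J)$, the remaining decay absorbs $O(b\psi_j^2)$. Also, $\delta b|\psi_j|\le b\psi_j^2+\epsilon b$.

Add these estimates and use (C.7). The linear terms cancel. For small $\rho$ we obtain

$$\langle g_p-g_e,c\rangle+\Delta\Phi\le-\tfrac12bA+O(\epsilon b^2).\tag{C.12}$$

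*The potential at an event.* In (a), the change of position increases the first three terms of $\Phi$ by $O(|y(v)|(r+\delta))$. For large $C_2$, the decrease of the last term pays for this. Thus (a) does not increase $\Phi-\psi$.

Step (b) increases the last term by $O(\delta(r+\delta)J^2)$. The clock reset multiplies $\psi$ by $1+O(b^{-3})$. If $|j|\ge b^2J$, then (b) multiplies $\psi$ by at most $\exp(-1/(3b^2))$. Otherwise $\psi=O(\epsilon b^4J^2)$ both before and after the event.

Suppose first that the event has $|j|>j_{\max}$. Then $\psi$ decreases by $\gtrsim b^{-2}$. By Lemma C.4(2) and the choice of $C_1$, the sum $jB+C_1|j|A$ increases in (b) by at most $O(J^{-7})$. So does the last term of $\Phi$. Hence $\Phi$ decreases.

Otherwise, at least $P$ letters have been read since the previous event or the start of the run. Using $|B|\lesssim Jr^2$, we see that $\Phi$ increases by

$$O\bigl(J^2(r+\delta)^2+\epsilon b^4J^2\bigr).$$

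During those letters, $r$ changed by $o(\delta)$. For large $C_3$, we can therefore pay this cost by charging $\frac14bA+O(\epsilon b^5)$ to each of their blocks. Together with (C.12), this proves (3). □

### C.4 The complete gambler

**Proof of Theorem 5.3.** It remains to handle blocks whose frequency is far from the current position.

Call the two points of $\Gamma$ with $\alpha_0=\alpha_1$ the *hubs*. They bisect $\Gamma$. For a position $s$, let $a(s)$ be the hub farther from it along $\Gamma$, with ties broken arbitrarily. By symmetry, the $y$-coordinate at a hub $a$ has the form $y_a(c)=\kappa_a(c_0-c_1)$, with $|\kappa_a|\asymp1$.

*Transitions.* Between blocks, the gambler holds either a tracking state or just a position. It also remembers the type of the previous block. After a block with frequency $f=c/b$, it applies the first of the following rules that fits.

1. *Tracking block:* $|f-\alpha(s)|\le\rho$. Apply the transition of Lemma C.5. If the previous block was not a tracking block, first pass to a nearby fresh state.
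2. *Hub block:* $|f-a|\le\rho$, where $a=a(s)$. Replace $s$ by $s-\epsilon y_a(c)$. Unless the previous block was a hub block for the same $a$, first round $s$ to a fixed grid of spacing $\epsilon|\kappa_a|$ on a neighborhood of that half of $\Gamma$.
3. *Travel block:* all other cases. Let $f^*$ be a point of $\Gamma$ nearest to $f$. Move $s$ by $\rho_2b\epsilon$ toward $f^*$, along the arc that avoids $a(s)$. Then round to a fixed grid of spacing $\asymp\epsilon$.

Here $\rho_2>0$ is a small constant. Hub blocks for different hubs count as different types.

*Bets.* Within a block, the gambler uses a Bayesian mixture of four predictors: the bet of the current or nearby fresh tracking state, the two hubs, and Laplace's rule. These correspond to the four types. The predictor of the previous type has prior weight $1-3\epsilon$, and the others have weight $\epsilon$. This is a form of the switching device of [14].

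Relative to the predictor of its own type, a block costs an extra $O(\epsilon)$ if the type is unchanged, and $O(\lambda)$ otherwise. The mixture needs only the counts within the block, which multiply the number of states by $O(b^3)$. The total number of states is

$$WJ^5\lambda^{O(1)}=\epsilon^{-23/18}\lambda^{O(1)}.$$

*A global potential.* Fix $e\in\Gamma$. Let $\Gamma$ have length $4L$. Choose its origin and orientation so that a hub is at $0$ and $e$ is at $s_e\in[0,L]$. The rules above do not depend on this choice.

Fix a small constant $\rho_1$ such that $|A'(s)|\asymp|s-s_e|$ and $|A'(s)|<1$ whenever $|s-s_e|\le\rho_1$. Define a continuous function $U$ on $\Gamma$ as follows.

- Within distance $\rho_1$ of $s_e$, let $U=A$.
- If $s_e\le\rho_1$, let $U'=-A'(0)$ on $[L,3L]$.
- On the rest of $[s_e,3L]$, let $U'=1$.
- On the rest of $[-L,s_e]$, let $U'$ be the negative constant that makes $U$ continuous on $\Gamma$.

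The last constant has size $\asymp1$, so $U$ is Lipschitz uniformly in $e$. We take $\rho$ much smaller than $\rho_1^2$, and $\rho_2$ much smaller than $\rho^2$.

Define the *excess* of a block to be the loss of the predictor of its type, minus $\langle g_e,c\rangle$, plus $W\Delta U$. In the estimates below we set aside $O(\epsilon b^5)$ per block, and $O(1)$ per change of type for rounding and fresh starts.

*Tracking blocks.* By Lemma C.5, summed over a run, each block contributes at most $-\frac14bA+W\Delta(U-A)$. The second term vanishes if $|s-s_e|\le\rho_1/2$, and it is $O(\rho b)$ in any case. Thus the contribution is nonpositive. When $|s-s_e|>\rho_1/2$, it is at most a negative constant times $b$.

*Hub blocks.* Here $j(c)$ and $y(c)$, taken at the hub $a$, are $O(\rho b)$. If $e$ is farther than $\rho_1$ from $a$, then (C.7) bounds the excess by $-bA(a)+O(\rho b)$.

Otherwise $a$ is at $0$, and $s\in[L,3L]$. Near this interval, $U$ is at most the affine extension of its restriction to the interval. Hence $W\Delta U\le A'(0)y_a(c)$, which cancels the last term of (C.7). Lemma C.4(2) bounds the middle term of (C.7) by $O(\rho bA(a))$. In both cases the excess is at most $-\frac12bA(a)$.

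*Travel blocks.* Laplace's rule bounds the excess by

$$-bD(f\|e)+O(\log b)+W\Delta U.$$

If $|f-e|\ge\rho/C$, the first term dominates, because $W\Delta U=O(\rho_2b)$.

Otherwise, $e$ is at distance $\gtrsim\rho$ from both $\alpha(s)$ and $a(s)$. Moreover, $e$ and $f^*$ lie on the same arc between these two points. The move is then in a direction in which $U$ decreases with slope $\gtrsim\rho$, so $-W\Delta U\gtrsim\rho\rho_2b$. In both cases the excess is at most a negative constant times $b$.

*Summation.* Call a block *tight* if it is a tracking block with $e$ within $\rho_1/2$ of the position, or a hub block with $e$ within $\rho_1/2$ of its hub. Every block has nonpositive excess, and every block that is not tight gains $\gtrsim b$.

The position moves by $O(b\epsilon)$ per block, and $a(s)$ is at distance at least $L$ from it. So two consecutive tight blocks have the same type. Each change of type is therefore adjacent to a block that gains $\gtrsim b\ge\lambda^2$. This pays for the $O(\lambda)$ cost of the change.

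The increments of $U$ telescope. Consequently, for every string $\sigma$ and every $e\in\Gamma$,

$$\mathrm{loss}(\sigma)\le\langle g_e,c(\sigma)\rangle+O(\epsilon b^4)|\sigma|+O(W).$$

After unreachable states are removed, the gambler thus has regret $O(\epsilon b^4)$ against every point of $\Gamma$. Every $x\in M$ is within $O(\delta)$ of $\Gamma$, so the gambler is $O(\epsilon\lambda^8)$-adequate. Rescaling $\epsilon$ and applying Lemma 3.2(2) completes the proof. □
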